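# Concurrent Disjoint Set Union with Sublogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Jayanti and Tarjan showed that $p$ asynchronous processes can do $m$ union-find operations on $n$ elements in $O(m(\alpha(n,\frac{m}{np})+\log(\frac{np}{m}+1)))$ expected work, and conjectured that no algorithm does better. We disprove this conjecture. For an absolute constant $\varepsilon>0$ and all $2\le p\le n\le m$, we give a linearizable, bounded wait-free algorithm with expected total work

$$O\left(m\left(\alpha\left(n,\tfrac{m}{np}\right)+(\log p)^{1-\varepsilon}\right)\right).$$

We use their model for randomized algorithms with an adversarial scheduler. The scheduler sees all past coin flips, and the primitives are read, write, CAS, and a CAS that writes a random bit. Ordinary CAS suffices if the scheduler cannot see that bit before it is written. The bound is amortized, and the algorithm uses polynomially many pre-initialized words of $O(\log n)$ bits.

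## 1 Introduction

Asynchronous processes that share a data structure tend to repeat one another's work. How much of this waste is unavoidable is a basic question about concurrency, and disjoint set union is one of the few problems for which the answer has appeared to be within reach.

The problem is to maintain a partition of $n$ elements, initially into singletons. Operation *find*$(x)$ returns the representative of the set containing $x$. Operation *unite*$(x,y)$ combines the sets containing $x$ and $y$, if they differ, and chooses a representative for the result. One process can do $m$ operations in $O(m\,\alpha(n,m/n))$ time [Tar75].

Anderson and Woll [AW91] began the study of wait-free solutions. Their overhead per operation is linear in the number $p$ of processes. Jayanti and Tarjan [JT16, JT21] reduced the total work to

$$O\left(m\left(\alpha\left(n,\tfrac{m}{np}\right)+\log\left(\tfrac{np}{m}+1\right)\right)\right). \tag{1}$$

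They gave a matching lower bound for a class of symmetric algorithms, and showed that in every algorithm some operation takes $\Omega(\log p)$ steps. Their Conjecture 1 states that (1) is the expected work complexity of the problem. For $m=O(n)$, this says that concurrency costs $\Theta(\log p)$ steps per operation. The best published amortized lower bound for general algorithms has $\log\log p$ in place of $\log p$ [JTB19]. Later work has studied practical implementations [AFK19] and internally deterministic parallel algorithms [FHNA23]. We know of no improvement to the logarithmic term in (1).

We show that the conjecture is false. Our algorithm has overhead $O((\log p)^{1-\varepsilon})$ per operation, in the model of [JT21] that allows CAS to write a random bit. For $m=n=p$ it does $O(p(\log p)^{1-\varepsilon})$ expected work, where the conjecture predicts $\Theta(p\log p)$. The exponent $\varepsilon$ is small, and the space and the worst-case steps per operation are polynomial. The result thus concerns the complexity of the problem and is not meant for practice.

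Three ideas are involved.

First, we use a forest in which each level has about $B$ times fewer nodes than the one below, where $\log B$ is a small power of $\log p$. Large fan-out is also the basis of Blum's sequential structure [Blu86]. A find is then fast, but a unite must pay much less than $\log B$ for each level it crosses.

Second, processes work together on a random sample of the pending unites, which form a graph. If random walks from adjacent nodes have overlapping distributions, a local clustering completes many unites. If not, the walks spread rapidly, and branching walks from a few random nodes lift much of the graph through many levels at once.

Third, we make this cooperation cheap. Certifying that $p$ tasks are complete takes $\Omega(\log p)$ steps. We instead complete all but a small fraction of the tasks, with high probability, and allow the scheduler to choose the exceptions.

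Contraction onto random leaders and precomputed walks come from work on synchronous parallel connectivity [ASSWZ18, ASW19, LTZ20, FLS24]. Those algorithms are sublogarithmic when the graph has small diameter or a large spectral gap. We must handle every graph, but need to contract only most of its edges. Our dichotomy for walks is a finite relative of the entropy criterion of [KV83]. We credit other tools where we use them.

Section 2 gives the model. Section 3 develops methods for sharing work. Section 4 describes the data structure. Section 5 gathers pending unites into batches, and Section 6 contracts a batch. Section 7 proves the work bound, and Section 8 lists open problems.

## 2 Concurrency Model

Processes have identifiers $1,\dots,p$ and private random numbers. They share words of $O(\log n)$ bits, initially null, that support read, write, and CAS. As in [JT21, Section 2], there is also a *randomized CAS*, which atomically stores a fair random bit in a word if the word is null. If the scheduler cannot see the bit that a pending CAS will write, an ordinary CAS with a private bit has the same effect.

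The scheduler sees the entire past, including private coins. It chooses which process steps next and which operations are invoked, at most $m$ in all. *Work* is the total number of steps. We assume $2\le p\le n\le m$. The inverse Ackermann function $\alpha(n,d)$ is that of [JT21]. It is positive, non-decreasing in $n$, and non-increasing in $d$.

Let $\lambda=\lg p$, and let $f$ be the least power of two that is at least $\lambda^\varepsilon$. Define

$$F=2^f,\qquad w=f^5,\qquad B=2^w,\qquad L=\lceil 2\lambda/w\rceil,$$
$$J=w^{c_1},\qquad J'=w^{c_2},\qquad V=2^{w^{c_3}}.$$

We choose large integers $c_1,c_2,c_3$, in this order. We then choose $\varepsilon$ so small that each of the finitely many powers of $w$ used below is at most $\lambda^{1/4}$. Until Section 7 we assume that $p$ is sufficiently large. In particular,

$$(\log\lambda)^{O(1)}\le f,\qquad \lambda^{O(1)}\le F,\qquad F^{O(1)}\le B.$$

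Our target overhead is $O(\lambda/f)$. *High probability* means $1-p^{-c}$ for as large a constant $c$ as we need. We use two facts about random samples.

**Lemma 1.** *Draw $s$ independent uniform samples from a set of size $N$. For each $\rho\ge1$, fix in advance a family of $p^{O(\rho)}$ subsets. With high probability, for every $\rho$ and every $Y$ in the $\rho$-th family, each of $s|Y|/N$ and the number of samples in $Y$ is at most twice the other plus $O(\rho\lambda)$.*

*Proof.* By Chernoff bounds, an additive term $t$ fails for a fixed $Y$ with probability $e^{-\Omega(t)}$. Take a union bound. ∎

**Lemma 2.** *For an infinite sequence of independent uniform draws from a set of size $u$, there is a random number $N^*$ with the following property. Whenever all but $q$ of the first $N$ draws lie in some set of size at most $7u/8$, we have $N\le N^*+16q$. Moreover $\Pr(N^*>N)=O(2^ue^{-N/128})$, so $\mathbb E N^*=O(u)$.*

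*Proof.* By Hoeffding's inequality, the probability that some such set contains more than $15N/16$ of the first $N$ draws is at most $2^ue^{-N/128}$. Let $N^*$ be the last $N$ for which this happens. ∎

The set and the number $q$ in Lemma 2 may depend on the draws. This is what makes the lemma useful against the scheduler.

## 3 Sharing Work

### 3.1 Jobs

A *job* is a procedure with a fixed input that any process may call at any time. A call returns only when the job is complete. A job has *latency* $a$ and *setup* $b$ if its expected total work is at most $b+a\,\mathbb Eq$, where $q$ is the number of calls. This must hold for every scheduler and every history before the first call.

Our elementary jobs are short sequential procedures that each caller executes in full. They update memory by CAS, never restoring an old value, and record their results in write-once cells. Repeated or delayed executions are therefore harmless. Running jobs in sequence adds their latencies and their setups.

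To run jobs in parallel we use a version of the to-do tree [ABGG12], with double refreshing [ADT95] and immutable versions [FR24].

**Lemma 3.** *Any $s\ge2$ jobs of latency $a$ and setup $b$ can be combined into a job of latency $O((a+\log s)\log s)$ and setup $O(s(a+b+\log s))$.*

*Proof.* Put the jobs at the leaves of a balanced binary tree. Each tree node points to an immutable version, which holds versions of its children and its number of unmarked leaves. To *refresh* a node, read its pointer, read its children's pointers, and try to install the resulting new version by CAS.

A caller repeats the following until the root version has no unmarked leaf. It reads the root version, chooses a uniformly random unmarked leaf of that version, calls its job, and marks the leaf. It then refreshes each ancestor twice, bottom up. If both refreshes of a node fail, some successful refresh began after the first did. Hence the mark is in the root version when the iteration ends. Marks never disappear from the root version, and a caller does at most $s$ iterations.

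Consider a phase that starts with $u$ unmarked leaves in the root version and lasts while more than $u/8$ remain. Generate each choice by drawing from these $u$ leaves until an unmarked one appears. All but $q$ of the draws are marked in the root version. By Lemma 2 the phase has $O(u+\mathbb Eq)$ expected iterations. All phases together have $O(s+\mathbb Eq\log s)$. Each iteration makes one call and takes $O(\log s)$ other steps. ∎

Thus a parallel program with $s$ processors and $d$ steps, each writing to fresh memory, is a job of latency $O(d\log^2s)$ and setup $O(ds\log s)$. In particular, a computation of size $\lambda^{O(1)}$ and depth $(\log\lambda)^{O(1)}$ has latency at most $f$.

One such computation draws a *shared random number* of $O(\lambda)$ bits, using one randomized CAS per bit. All random choices specified for the batches of Sections 5 and 6 are shared numbers. They are unknown to the scheduler until first used.

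### 3.2 Clocks

A *clock* of size $W$ consists of arrays $C_0,\dots,C_g$ of $4W$ bits each, where $g=\Theta(\log\log W)$, and one more bit, the *bell*. A *pulse* does the following, with all positions chosen privately and uniformly at its start.

1. Set a random bit of $C_0$.
2. For $i=1,\dots,g$, read two random bits of $C_{i-1}$. If both are set, set a random bit of $C_i$.
3. Read two random bits of $C_g$. If both are set, ring the bell.

The analysis uses repeated squaring of densities, as in [ABKU99].

**Lemma 4.** *The probability that the bell rings while at most $W$ pulses have begun is $O(W^{-1/2})$. If $q$ callers do pulses, the expected number begun before the bell rings is $O(g(W+\mathbb Eq))$.*

*Proof.* Consider the first $W$ pulses. Let $T_0$ be their targets in $C_0$. Let $T_i$ be the targets in $C_i$ of those pulses whose two probes lie in $T_{i-1}$. Under any schedule, these pulses can set only the bits in the sets $T_i$.

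Put $d_0=1/4$ and $d_i=\max\{d_{i-1}^2,W^{-3/4}\}$. By induction and Chernoff bounds, $|T_i|\le4Wd_i$ for all $i$, except with probability $g\exp(-\Omega(W^{1/4}))$. Choose $g$ so that $d_g=W^{-3/4}$. Then some pulse has both final probes in $T_g$ with probability at most $W^{-1/2}$.

For the second claim, suppose half of $C_{i-1}$ is set, and fix such a half. Each later pulse has both probes in it with probability $1/4$. All but $q$ of the pulses that do have already set their targets in $C_i$. By Lemma 2 and Wald's identity, half of $C_i$ is set after $O(W+\mathbb Eq)$ further pulses in expectation. The same bound holds for $C_0$ and for the bell. ∎

### 3.3 Sweeps

A *sweep* is given at most $\lambda$ lists of jobs, a *tolerance* $\delta\le1/F$, and a *scale* $K$ with $V\le K\le p^{O(1)}$. It ends when the bell of its clock rings. A job not complete at that time is *late*. Late jobs may still finish afterward. The sweep *fails* if more than a $\delta$ fraction of some list is late.

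**Lemma 5.** *Suppose the lists have length at most $N$, the jobs have latency $a\ge1$ and setup $b$, and $N(a+b)\delta^{-c_0}\le K$ for a suitable absolute constant $c_0$. Let $\eta=\lg(1/\delta)$. There is a sweep with $q$ calls whose expected work is*

$$O(\eta(a+\eta)\log\lambda)\cdot(K+\mathbb Eq).$$

*The probability that it fails and $q\le F^7K$ is $O(K^{-1/2})$.*

We call the first factor in the work bound the *price* of the sweep.

*Proof.* Round $N$ up to a square and extend each list cyclically to length $N$. It suffices to complete the jobs at all but $\delta N/2$ indices.

The Margulis–Gabber–Galil graph on these indices is 8-regular, and its nontrivial eigenvalues have absolute value bounded away from 8 [HLW06, Section 8]. Let *bundle* $i$ contain the jobs at the endpoints of all walks of length $C\eta$ from $i$, for a large constant $C$. By the expander mixing lemma, any half of the bundles covers all but $\delta N/2$ indices. By Lemma 3 each bundle is a job of latency $O(\eta(a+\eta))$, and the setups total at most $K$.

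Use a clock of size $2K$. A caller repeats these steps until it sees that the bell has rung.

1. Call a random bundle, then mark it.
2. Probe $C'f$ random bundles, for a large constant $C'$. If at least two thirds are marked, do a pulse.

A caller that completes $18F^7K$ iterations by itself rings the bell.

By Lemma 2, at most $N^*+16q$ iterations begin while at most $7/8$ of the bundles are marked. Afterward each iteration qualifies for a pulse with probability at least $1/2$. Lemma 4 now gives the work bound.

Suppose $q\le F^7K$ and at most half of the bundles are marked. Except with probability $e^{-\Omega(K)}$, at most $17F^7K$ iterations have begun. For a fixed half of the bundles, an iteration has two thirds of its probes there with probability at most $F^{-8}$. The probability that $2K$ of the first $17F^7K$ iterations do so is at most $2^{-2K}$. There are at most $2^K$ halves. Hence, except with probability $e^{-\Omega(K)}$, fewer than $2K$ pulses have begun. By Lemma 4 the bell rings in this situation with probability $O(K^{-1/2})$. ∎

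When one sweep passes data to a later one, it uses fresh write-once cells. A reader first *seals* such a cell by CAS from null to "empty". All readers then agree on its contents, whatever late jobs do.

## 4 Data Structure

Each set is a tree. A *node* is a pair $(x,j)$ consisting of an element and a *level*. Element $x$ starts in node $(x,-r)$, where $r=2\lg V$. A node is *low* if $j<0$, *middle* if $0\le j<L$, and *high* if $j\ge L$. No level exceeds $L+J\le2L$. The representative of a set is the element of its root.

A root that is not high changes in one of three ways.

- A *promotion* gives root $(x,j)$ a new parent $(x,j')$ with $j'>j$.
- An *attachment* gives it an existing node of higher level as its parent.
- A *merge* combines several middle roots of the same level $j$.

The *group* of a middle root consists of itself and its children of the same level. In a merge, let $(x,j)$ be the least of the roots. If their groups have fewer than $2B$ nodes in total, all these nodes other than $(x,j)$ become its children. Otherwise all the roots become children of the new node $(x,j+1)$. Consequently a path has at most two nodes on each middle level, and a parent of higher level is permanent unless the child is high.

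We only do *justified* updates. An attachment is justified if some invoked unite has an argument in each of the two trees. A merge is justified if the invoked unites connect its trees.

A node of level $j\ge0$ has *weight* $B^j$. Let $\Psi$ be the total weight of all such nodes ever created.

### 4.1 Low nodes

A unite first runs the following loop, with $u$ and $v$ starting at the initial nodes of its arguments. It stops when $u=v$ or both have level 0.

1. If either node is low and has a parent, replace it by its parent.
2. Otherwise, if their levels differ, try to attach the lower to the higher by CAS.
3. Otherwise call *pair*$(u,v)$, where $u$ has the smaller element.

Procedure *pair* uses deterministic coin tossing [CV86], whose use for linking was suggested in [AW91, JT21]. Each low node has a write-once *mate* field. The process tries to store $v$ and its own identifier in the mate of $u$. It then follows mates for $O(\log^*p)$ steps, visiting $u=u_0,u_1,\dots$. Before reading a mate field it tries to change it from null to "end".

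Consecutive mate fields have different identifiers. Indeed, a process that sets the mate of $u$ to $v$ immediately makes the mate of $v$ non-null. Had it set the mate of $v$ in an earlier call, that call would have given $v$ a parent.

Deterministic coin tossing therefore assigns one of six colors to each node with enough successors. The color depends on the next $O(\log^*p)$ identifiers, and consecutive colors differ. Call a node *eligible* if its mate is "end", or if it and the next two nodes are colored and the middle color is the largest. No two consecutive nodes are eligible, and one occurs within $O(\log^*p)$ steps.

The process takes the first eligible $u_i$ with $i\ge1$, or $u_0$ if the mate of $u_0$ is "end". It tries to promote this node by one level. Then, for $t=i-1,\dots,0$, it tries to attach $u_t$ to the parent of $u_{t+1}$. Each try is a CAS on a null parent field. The unites that set the mates justify these attachments.

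**Lemma 6.** *The loop takes $O(r\log^*p)$ steps. At most $n/V^2$ nodes of level 0 are created.*

*Proof.* After step 2 or 3 one of the two nodes has a parent, so there are $O(r)$ iterations. Every promoted node is eligible and is the mate of some node. That node is ineligible and hence never promoted. Thus at most half of the nodes of each level are promoted. ∎

### 4.2 Middle nodes

Middle nodes are updated in a sequence of *rounds*, defined in Sections 5 and 6. A process marks a round as over before it enters a later one. We protect a round from the late jobs of earlier rounds by indirection, as in software transactional memory [HLMS03].

The *value* of a middle node consists of its parent and a pointer to its group. A group is stored both as an immutable list and as a bit vector. The node points to a *slot*, which contains a round, a *base value*, and a write-once *proposal* field. The node's value is the base value until the proposal takes effect. There are two kinds of proposal.

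**Chains.** A chain consists of a target $z$ and slots $s_0,\dots,s_t$ of one round. Their base values must show roots of a common level below that of $z$. Giving the first root the parent $z$ must be a promotion or a justified attachment, and consecutive trees must be joined by invoked unites.

The proposal for $s_i$ is the prefix $(z,s_0,\dots,s_i)$. Prefixes have one-word names. The proposal takes effect, making $z$ the parent, at the first instant at which each of $s_0,\dots,s_i$ holds its own prefix. A single promotion or attachment is a chain with $t=0$.

To *check* a prefix, a job tries to install all of its prefixes in parallel and then determines whether all are present. The answer is final, since every proposal field involved is then non-null. Our chains have length $w^{O(1)}$, so checks have latency at most $f$. We count their setups as part of the job that constructs the chain.

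**Merges.** A merge job obtains a slot for each node whose value will change. It writes their new values in a descriptor and tries to install the descriptor in all these slots. If all hold it, the job tries to change the descriptor's status from null to "committed". The merge takes effect at this CAS.

To *read* a node, read its slot and proposal. Then check the prefix or read the status, and return the base value or the new value accordingly.

To *open* a node in a round, repeat these steps.

1. Read its slot. If the slot belongs to this round, return it.
2. If this round is over, fail.
3. Seal the proposal field. If it holds a prefix, check it. If it holds a merge, try to change the status from null to "aborted".
4. Try to replace the slot by a new slot of this round, whose base is the resulting value.

A job whose open fails gives up.

**Lemma 7.** *Updates of middle nodes are atomic, and reads are linearizable. A read or open takes $O(1)$ steps and $O(1)$ calls to checks. Once a round has opened a node, only that round's proposals can change it until the round is over.*

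*Proof.* A slot is replaced only after the fate of its proposal is final. Hence a proposal takes effect only while its slot is current, when the base value is the true value. A change to a group always involves its root, so a committed merge has the correct member lists. If several prefixes take effect at once, order them by length. Each is then a promotion or a justified attachment.

A read returning the base value is correct at the time it read the slot pointer. A read returning the new value is correct at the later of that time and the time of effect.

A process that passes step 2 read the slot before its round was over. Thus the slots of a node appear in order of rounds. It also follows that, once a round has begun, at most one opener from an earlier round can succeed at that node. So an open does at most three iterations. ∎

To *climb* from a middle node $u$, read its parent. If there is none, report $u$ as the root. If it has a higher level, move to it. Otherwise it is a node $u'$ of the same level. Read the parent of $u'$, move to it if it has a higher level, and otherwise report $u'$ as the root.

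In the last case $u'$ was a root at the time of the first read. It had no parent of the same level then, and a parent of higher level would have been permanent. A climb therefore never has to retry.

Call a unite *settled* if its arguments are in the same tree, or both are in trees with high roots. This property is permanent. To *test* a unite, start with its two level-0 nodes and repeat the following.

1. If both nodes are high, return true.
2. Let $u$ be one of minimum level and $v$ the other. If $v$ is in the group of $u$, return true.
3. Climb from $u$. If the climb reports a root, return false.

**Lemma 8.** *A test does $O(L)$ reads. It returns true only if the unite is settled, and it returns true if the unite was settled when the test began.*

*Proof.* Only the last claim needs proof. Suppose a climb reports a root of middle level $j$, although the unite was already settled. Then the arguments were in the same tree. So $u$ and $v$ both have level $j$, and their root had level $j$ during step 2. Every level-$j$ node of such a tree is in the root's group, so step 2 would have returned true. ∎

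### 4.3 High nodes

Among high nodes we ignore levels and use linking by rank with two-try splitting. We need Theorem 6 of [JT21]: with linking by rank via DCAS and two-try splitting, $m'$ operations by $p$ processes on $n'$ elements, where $p\le n'\le m'$, take $O(m'(\alpha(n',d)+\log(1+1/d)))$ worst-case work, with $d=m'/(n'p)$.

We avoid DCAS by serializing links through one word, which points to a description of the latest link. A process that has found different roots first completes that link. It then verifies that its nodes are still roots, reads their ranks, and tries to replace the description by its own. Finally it completes the current link and repeats its finds. Completing a link takes one CAS on a rank, if needed, followed by one CAS on a parent.

**Lemma 9.** *If $N$ high nodes are created, the work on them is $O((m+Np^2)\,\alpha(n,m/(np)))$.*

*Proof.* Assume $N\ge1$. A process repeats its finds only because a link has occurred, so there are $O(m+Np)$ finds. Regard each link as a unite of two roots, executed without interruption when the parent changes. The finds then see an execution of the cited algorithm. Pad it to $n'=\min\{n,Np\}$ elements and to $m'=\Theta(m+n'p)$ operations, with $m'\ge m+n'p$. Then $d\ge\max\{1,m/(np)\}$. ∎

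### 4.4 The set operations

A find follows parents through the low levels, climbs through the middle levels, and continues with two-try splitting if it reaches a high node.

A unite runs the loop of Section 4.1 and returns if its nodes have met. Otherwise it makes *attempts*, described next, until its test returns true. If the test ends at two high nodes, it unites them as in Section 4.3.

## 5 Batches

Let $I=\lceil\lambda/f\rceil$. For $0\le i\le I$ there is a pointer to a current *array $i$* of $M_i=VF^{i+4}$ write-once cells. Another pointer gives the current *batch*, initially an empty one. To *help* a batch is to call all its jobs and sweeps in order.

An attempt does the following.

1. For $i=I,I-1,\dots,0$, read the pointer to array $i$, choose a private random cell, and try to store the unite's two level-0 nodes there by CAS. We say that the attempt *uses* these arrays.
2. Read the current batch and help it.
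3. Test the unite, and stop if the result is true. Otherwise try, by CAS, to replace the batch just helped by a new batch that names this unite.
4. Read the current batch and help it.

Batches run one after another, and the batch in step 4 began after step 1 ended.

A batch has four stages.

**Stage 1.** In one round, consisting of a single job, settle the named unite. Follow parents from its two nodes, opening every middle node met, until reaching roots or high nodes. If necessary, attach one to the other or merge them.

**Stage 2.** Sample $F^3$ cells of each current array. Call the array *crowded* if at least a $1.5/F^2$ fraction of these cells are occupied. Let $i$ be one more than the largest index of a crowded array, or 0 if there is none. Replace arrays $0,\dots,i-1$ by fresh ones, in increasing order. If $i>I$, the batch ends. Otherwise it *serves* array $i$, which stays current. Set

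$$S=F^i,\qquad K=VS.$$

All sweeps of the batch have scale $K$. For a batch that ends here, put $K=V$.

**Stage 3.** In a sweep of tolerance $F^{-7}$, read $S$ random cells of the served array. Each occupied cell read yields an *edge*.

**Stage 4.** Run the rounds of Section 6 on these edges.

The arrays themselves are never sealed. Stages 1 and 2 have latency $O(\lambda/f)$ and setup at most $V$.

**Lemma 10.** *The number of batches is at most the number of middle nodes created, and hence at most $\min\{\Psi,nL\}$.*

*Proof.* By Lemma 8, the unite named by a batch was unsettled at some time after the preceding batch ended. It is settled after stage 1. In between, some middle root acquired a parent. This happens at most once per node. ∎

Let $A$ be the number of attempts. For a batch, let $U$ be the set of cells of the served array that are occupied at the end of stage 2 and whose unites are unsettled at the end of the batch. Sums below run over batches.

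**Lemma 11.**
$$\mathbb E\sum K\le\mathbb EA+O(V\,\mathbb E\Psi),$$
$$\mathbb EA\le m+O(\lambda^2/F)\,\mathbb EA+\mathbb E\sum|U|+O(\mathbb E\Psi+1).$$

*Proof.* With high probability, stage 2 is accurate in the following sense. An array of size $M$ with more than $2M/F^2$ occupied cells at the start of the batch is crowded, and a crowded array has at least $M/F^2$ users. For the second statement, apply a Chernoff bound to the set of cells chosen by the first $M/F^2$ users. This set can be drawn in advance, independently of the sample. An inaccurate batch affects our counts by $p^{O(1)}$, which is $O(1)$ per batch in expectation. We therefore assume accuracy.

A batch serving array $i\ge1$ replaces a crowded array with at least $M_{i-1}/F^2=FK$ users. Each attempt uses at most $I+1\le F$ arrays. Every other batch has $K=V$. This and Lemma 10 give the first inequality.

For the second, say that an attempt *collides* if its CAS on an array of size $M$ fails while at most $2M/F^2$ cells are occupied. Suppose the array has $t$ users. Each of the first $M/F$ repeats an earlier choice with probability at most $1/F$. If $t>M/F$ and no cell is chosen more than $C\lambda(1+t/M)$ times, the number of collisions is at most

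$$(2M/F^2)\,C\lambda(1+t/M)=O(\lambda t/F).$$

For a large constant $C$, this bound on choices fails for the first $t$ users with probability $p^{-c(1+t/M)}$. Summed over $t$, such failures contribute $o(1/\lambda)$ expected collisions per array. Thus $O(\lambda^2\mathbb EA/F+\mathbb E\Psi+1)$ attempts collide in expectation.

Now consider an attempt that does not collide and is not the last of its unite. Its unite is unsettled when it ends. Let $\beta$ be the batch it helps in step 4. Let $i$ be the largest index at which the array it used is replaced by the end of $\beta$, or $-1$ if there is none.

If $i=I$, the attempt is in progress when array $I$ is replaced. At most $p$ attempts are in progress then, and that array has at least $pF$ users. So this case covers at most $A/F$ attempts.

Otherwise let $T$ be the array it used at index $i+1$. Batch $\beta$ did not find $T$ crowded, so the attempt's CAS on $T$ succeeded. If $i=-1$, then $\beta$ serves $T$. If $i\ge0$, consider the batch that replaces the attempt's array $i$. This replacement follows the CAS on $T$, by the order in step 1. The batch does not go on to replace $T$, so it serves $T$. In either case the attempt owns a cell of the set $U$ of some batch. ∎

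## 6 Contracting a Batch

Fix a batch, and condition on the history at the end of stage 2. Let $q$ be its number of calls, and put $\delta=F^{-7}$. Stage 4 consists of $R=5fCL$ rounds, for a large constant $C$.

Each round begins with a *position sweep*. A shared coin then makes it a *linking round* with probability $1-1/J$. Otherwise the round builds a sampled graph on each level. After that, a second coin makes it a *merging round* with probability $1/J'$ and a *jumping round* otherwise. All middle levels are treated in the same sweeps, with separate lists of jobs.

We cut the batch short if it is about to exceed $2R/J$ graph-building rounds or $2R/(JJ')$ merging rounds. A *mishap* is such a cut, a failed sweep, or a failure of Lemma 1 in one of its uses. Let $\chi$ be the indicator of a mishap. We verify the hypothesis of Lemma 5 in Section 6.6. That lemma, Markov's inequality, and Chernoff bounds give

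$$\mathbb E\chi\le\frac{\mathbb Eq}{F^7K}+O(1/B). \tag{2}$$

Let $\Phi$ be the total weight of the middle roots that acquire parents during stages 3 and 4. We write $X\gtrsim Y$ if, for an absolute constant $c>0$,

$$\mathbb EX\ge c\,\mathbb EY-\lambda^{O(1)}\,\mathbb E(\delta S+\Phi+S\chi).$$

Every quantity we compare is at most $\lambda^{O(1)}S$. The last term therefore lets us disregard executions with a mishap.

### 6.1 Positions and progress

Each edge has two *ends*, initially its level-0 nodes. The position sweep has tolerance $\delta$ and one job per edge. The job reads the ends from the preceding round. It opens each middle end, and also that end's parent if the parent has the same level.

If the base values show a parent of higher level for either end, the job moves that end there, and the edge is *moving*. Otherwise it replaces each middle end by the root it found. If the ends coincide or both are high, it discards the edge. If not, the edge is *stuck*.

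These are indeed roots until this round changes them. By Lemma 7, the base values of a round reflect exactly the successful updates of earlier rounds, and each merge succeeds at all of its nodes or at none.

An edge is *sound* in a round if its stage 3 job and all its position jobs so far were on time. At most $(R+1)\delta S$ edges are unsound. A sound stuck edge is unsettled at the end of the position sweep. It is *split* if its ends have different levels.

Let $H_j$ be the multigraph of sound stuck edges with both ends at level $j$. A root is *heavy* if its degree in $H_j$ is at least $B^{j+4}$. An edge of $H_j$ is *heavy* if one of its ends is, and *light* otherwise. This classification is fixed before the round's first coin is drawn.

The *height* of an end is the level of its first ancestor, itself included, that is a root or is high. The *progress* $\Pi$ of a round is a sum over its sound stuck edges. Each contributes the increase in the heights of its ends, plus $L$ if it becomes settled. An edge contributes at most $5L$ over the whole batch, and it is moving in at most $4L$ rounds.

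### 6.2 Linking rounds

A linking round does one more sweep, of tolerance $\delta$. For each stuck edge with ends at different levels, a job proposes to attach the lower end to the higher. For each level $j<L$ there are also $\lfloor S/B^{j+3}\rfloor$ jobs that each choose one of the $S$ edge indices at random. If that edge is stuck with both ends at level $j$, the job proposes to promote both ends to level $j+1$.

**Lemma 12.** *In a linking round, $\Pi\gtrsim$ the number of split and heavy edges.*

*Proof.* Any proposal installed in this round immediately raises a height. So each split edge whose job is on time makes progress, even if another proposal wins.

A heavy root of degree $d$ is chosen $d/B^{j+3}\ge B$ times in expectation. With probability at least $1/2$ it is chosen at least half that often. At most $\delta S/B^{j+3}$ of the jobs are late, and each chooses two roots. Hence the roots that are chosen this often, but only by late jobs, have total degree at most $4\delta S$. ∎

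### 6.3 The sampled graph

Fix a middle level $j$. Put $S_j=\max\{1,S/B^j\}$ and $\omega_j=S/S_j\le B^j$. Also put

$$D=B^5,\quad Q=B^6,\quad k=w^4,\quad \ell=Jw,\quad h=\ell+6w,\quad \delta'=2^{-40w^2}.$$

We build the graph in two sweeps of tolerance $\delta'$.

**Insertion.** Each node has a fresh table of $D$ cells. Each of $S_j$ jobs draws a random edge index, called a *sample*. If the edge is stuck with both ends at level $j$, the job tries to store the sample in a random cell of the table of each end. The *adjacency list* of a node consists of the samples in its table that hold both of their cells. Reading the list seals all the cells involved.

**Walks.** A *label* is a number $a\in\{0,\dots,Q-1\}$. At a node of degree $d$ it selects entry $a\bmod d$ of the adjacency list. There is a job for each sample, each of its two ends, and each sequence of $k$ labels. If the sample holds both cells, the job follows the labels from that end. It then checks that this sweep has not ended. If so, it stores the walk in a table indexed by its first node and label sequence.

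Let $G=G_j$ be the multigraph of samples holding both cells when the second sweep ends, and let $|G|$ be its number of edges. It is fixed before the second coin is drawn. Every stored walk is a walk of $G$, even if it is stored late, because its adjacency lists were sealed before the sweep ended.

Call an edge *resolved* if, in a merging round, its ends are merged, or if, in a jumping round, one of its ends acquires a parent.

**Lemma 13.** *In a round that builds the graph:*

1. *$\omega_j|G|\gtrsim$ the number of light edges in $H_j$;*
2. *if $y$ edges of $G$ are resolved, the number of resolved edges of $H_j$ is $\gtrsim\omega_jy$.*

*Proof.* The expected number of unsound samples is at most $(R+1)\delta S_j$.

A light sample shares a cell with another sample from $H_j$ with probability at most $2B^4/D\le1/2$. A sample that shares no such cell is in $G$, unless its job is late or an unsound sample takes one of its cells. Each unsound sample excludes at most two of them. This proves the first claim.

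Suppose $\rho$ nodes of $H_j$ acquire parents in the round. The set of resolved edges of $H_j$ is determined by the type of the round and a list of at most $\rho$ nodes or pairs of nodes of $H_j$. There are $p^{O(\rho)}$ possibilities, fixed before the samples are drawn. If $\rho=0$ the set is empty. Otherwise apply Lemma 1. After multiplication by $\omega_j$, its additive term is $O(\lambda\rho B^j)=O(\lambda\Phi)$. Every edge of $G$ that is not a sample from $H_j$ is unsound. ∎

Assume $G$ is nonempty, and let $N=2|G|$ be its number of directed edges. Let $\mu_t(v,z)$ be the probability that $t$ random labels lead from $v$ to $z$.

A label selects each edge at a node of degree $d$ with probability at most $(1+1/B)/d$, and $(1+1/B)^h\le2$. Start a walk at a node chosen in proportion to its degree. Comparison with the simple random walk shows the following.

> (3) In each of its first $h$ steps, the walk uses a given directed edge with probability at most $2/N$. At each of these times it is at a given node $v$ with probability at most $2\deg(v)/N$.

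Define the *overlap* of $G$ to be

$$\gamma=\frac1N\sum_{(u,v)}\ \sum_{t=0}^{h-1}\ \sum_z\min\{\mu_{t+1}(u,z),\mu_t(v,z)\},$$

where $(u,v)$ ranges over directed edges. We show that merging works if $\gamma$ is large and jumping works if it is small. The algorithm never computes $\gamma$.

### 6.4 Merging rounds

A merging round first sweeps over the same insertion jobs again, with tolerance $\delta''=\delta D^{-h-2}$. It then clusters the nodes by min-wise hashing [Bro97].

For a node $v$, let $\nu_v(z)$ be the sum over $0\le t\le h$ of the probability that $t$ random labels lead from $v$ to $z$, computed from the sealed adjacency lists. The *tokens* of $v$ are the pairs $(z,i)$ with $1\le i\le Q^h\nu_v(z)$. There are $(h+1)Q^h$ of them. Each token has a shared random priority of $O(hw)$ bits. We use enough bits that the tokens of any two nodes have distinct priorities with probability at least $1/2$. The *tag* of $v$ is its token of least priority, with ties broken by name.

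In a sweep of tolerance $\delta$, the job for a sample that holds both cells computes the tags of its ends. If they agree, it finds their component in the subgraph of edges whose ends have equal tags, and merges that component.

Nodes with tag $(z,i)$ are within distance $h$ of $z$. The job therefore explores only to distance $O(h)$. Enumeration of walks, counting, and transitive closure by squaring do this in size $2^{w^{O(1)}}$ and depth $w^{O(1)}$.

All jobs see the same lists and priorities, so their components are equal or disjoint. Jobs with the same component use the same descriptor, indexed by its least node. Hence every merge proposed by an on-time job succeeds.

**Lemma 14.** *Apart from mishaps, a merging round resolves at least $\gamma|G|/(4(h+1))-O(\delta S_j)$ edges of $G$ in expectation.*

*Proof.* Suppose first that the jobs see exactly $G$. If priorities are distinct, the least token in the union of two token sets is uniform in that union. So the ends of an edge $(u,v)$ get equal tags with probability at least

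$$\frac{\sum_z\min\{\nu_u(z),\nu_v(z)\}}{4(h+1)}\ \ge\ \frac{\sum_{t<h}\sum_z\min\{\mu_{t+1}(u,z),\mu_t(v,z)\}}{4(h+1)}.$$

Summing gives $\gamma|G|/(4(h+1))$.

Now let $G'$ be the graph after the repeated insertion sweep. It is fixed before the priorities are drawn, and its lists differ from those of $G$ at no more than $2\delta'S_j$ nodes. Walks that avoid these nodes have the same probabilities in both graphs. By (3), using $G'$ reduces the sum of the numerators on the right, over the edges of $G$, by $O(h^2D\delta'S_j)\le\delta S_j$.

At most $\delta''S_j$ further edges appear later. Each can affect the tags at only $O(D^{h+1})$ edges. Finally, at most $\delta S_j$ merge jobs are late. ∎

### 6.5 Jumping rounds

A jumping round uses $T=\lfloor S_j/2^{h+4}\rfloor$ complete binary trees of depth $\ell$. Their edges carry independent random labels. Each tree starts at a random end of a random one of the $S_j$ samples, and is *valid* if that sample is in $G$. Following labels maps each vertex of a valid tree to a node of $G$.

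The round does the following sweeps, all with tolerance $\delta'$.

**Announce.** There is a job for each leaf. It checks that the starting sample holds both cells, and finds the leaf's walk $X_0,\dots,X_\ell$ by $\ell/k$ table lookups. It gives up if the check fails or an entry is missing. For each $t$ in parallel, it tries to store the name of the leaf's depth-$t$ ancestor in a cell indexed by $(X_t,t)$.

**Claim.** The job for a leaf verifies, for each $t$, that cell $(X_t,t)$ holds that name and that the cells $(X_t,t')$ with $t'<t$ are empty. If so, it proposes every prefix of the chain on $X_0,\dots,X_\ell$. The target is $(x,j+J)$, where $x$ is the element of $X_0$. Prefixes are named by their tree vertices.

**Spread.** In each of $6w$ sweeps there is a job for each sample holding both cells. If a proposal of this round has taken effect at one end, the job proposes to attach the other end to the same target.

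Only valid trees announce, since a stored walk implies that its first adjacency list was sealed before $G$ was fixed. At most one tree vertex passes the claim test at any node. Hence claims do not conflict, and the chain of an on-time claim job that passes its test takes effect in full.

**Lemma 15.** *If $\gamma\le h^{-4}$ then, apart from mishaps, a jumping round resolves at least $|G|/64-O(\delta S_j)$ edges of $G$ in expectation.*

*Proof.* We may assume $|G|\ge\delta S_j$. For the analysis, extend the trees to depth $h$ with independent labels. Consider one leaf at depth $h$, conditioned on its tree being valid. Its walk $X_0,\dots,X_h$ satisfies (3).

*The walk spreads.* Call a pair $s<t$ *bad* if

$$\mu_{t-s}(X_s,X_t)>h^{-2}\mu_{t-s-1}(X_{s+1},X_t).$$

Given $(X_s,X_{s+1})=(u,v)$, the node $X_t$ has distribution $\mu_{t-s-1}(v,\cdot)$. So the pair is bad with probability at most

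$$h^2\sum_z\min\{\mu_{t-s}(u,z),\mu_{t-s-1}(v,z)\}.$$

By (3), summing over $s$ and $t$ shows that a bad pair exists with probability at most $2h^3\gamma\le2/h$. If there is none, then

$$\mu_{t-s}(X_s,X_t)\le h^{-2(t-s)}\qquad\text{for all }s<t. \tag{4}$$

The case $s=0$, $t=h$ of (4) has probability at most $h^{-2h}$ times the number of nodes. Thus $2S_j\ge h^{2h}/2$. Since $S_j$ is a power of two, $T=S_j/2^{h+4}$ exactly.

*Most leaves are good.* Call the leaf *good* if the following conditions hold.

- (a) The table entries for its first $\ell$ steps were stored before the walk sweep ended.
- (b) For each $t\le h$, no other vertex of its tree with depth at most $t$ is mapped to $X_t$.
- (c) For each $t\le\ell$, no vertex of depth at most $\ell$ in another valid tree is mapped to $X_t$.
- (d) No leaf of another valid tree has the same last directed edge.

Weight each node by its degree and by the fraction of its table entries that are missing. The total is at most $2\delta'S_j$. By (3), condition (a) fails with probability $O(\ell\delta'/\delta)=o(1)$.

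For (b), fix $s<t$. Let $Y$ consist of $X_s$ and the images of the vertices of depth at most $t$ in the subtree that branches off the path at depth $s$. Then $|Y|\le2^{t-s}$, and $Y$ is independent of $X_t$ given $X_s$. The probability that $X_t\in Y$ and (4) holds is therefore at most $(2/h^2)^{t-s}$. Summing over $s$ and $t$, condition (b) fails with probability $O(1/h)$.

The other trees are independent of this one. By (3), a given vertex of another tree is valid and mapped to a given node with probability at most $D/S_j$. So (c) fails with probability at most

$$(\ell+1)\,T\,2^{\ell+1}D/S_j\le(\ell+1)/B.$$

Likewise (d) fails with probability at most $T2^h/S_j=1/16$.

The leaf is thus good with probability at least $1/2$. There are $S_j/16$ leaves, each in a valid tree with probability $|G|/S_j$. So at least $|G|/32$ leaves are good in expectation. By (b) and (d), their last directed edges are distinct. They account for at least $|G|/64$ undirected edges.

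*Good leaves give resolved edges.* Suppose no job of these sweeps is late. By (a), (b), and (c), the first $\ell$ steps of a good walk are claimed. The spreading sweeps then give parents to $X_{\ell+1},\dots,X_h$, so the last edge is resolved.

Late announce and claim jobs lie above at most $2\delta'T2^h\le\delta'S_j$ extended leaves. For any other good leaf, spreading can be stopped only by a late spreading job or by a node on the chain of a late claim job. There are $O(h\delta'S_j)$ such obstacles. Each is within distance $6w$ of $O(D^{6w+1})$ edges. Since $D^{6w+1}=2^{30w^2+5w}$, the total loss is $O(\delta S_j)$, however the scheduler chooses the late jobs. ∎

### 6.6 The effect and cost of a batch

**Lemma 16.** *Let $x$ be the number of edges read on time in stage 3 that are unsettled at the end of the batch. Then*

$$\mathbb Ex=O\left(S/F^5+F\,\mathbb E(\Phi+S\chi)\right).$$

*Proof.* We first show that in every round

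$$\Pi\gtrsim\text{the number of sound stuck edges}. \tag{5}$$

A round is a linking round with probability at least $1/2$, so Lemma 12 accounts for the split and heavy edges.

Suppose the round builds the graphs, and consider level $j$ just before the second coin. If $\gamma\le h^{-4}$, a jumping round follows with probability at least $1/2$, and each resolved edge of $H_j$ gains $J$ in height. If $\gamma>h^{-4}$, a merging round follows with probability $1/J'$, and each resolved edge contributes $L\ge JJ'h^5$. In either case, Lemmas 13, 14, and 15 show that the progress on $H_j$ is $\gtrsim J\omega_j|G_j|$. The graphs are built with probability $1/J$, so the first part of Lemma 13 accounts for the light edges. This proves (5).

Divide the rounds into $5f$ blocks of $CL$ rounds. Let $x_0$ and $x_1$ count the unsettled edges, among those read on time, at the start and end of a block. In each round of the block, each of the latter is moving, sound and stuck, or unsound. They are moving at most $4Lx_0$ times in all, and the progress in the block is at most $5Lx_0$. By (5),

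$$CL\,\mathbb Ex_1\le O(L)\,\mathbb Ex_0+\lambda^{O(1)}\mathbb E(\delta S+\Phi+S\chi),$$

where the constant in $O(L)$ does not depend on $C$. For large $C$, each block halves the expectation, apart from the additive term. Iterate $5f$ times and use $\lambda^{O(1)}\le F$ and $\delta=F^{-7}$. ∎

**Lemma 17.** *Stages 3 and 4 do $O((\lambda/f)(K+\mathbb Eq))$ expected work. Their promotions create nodes of total weight at most $S/B$.*

*Proof.* Every list has length at most $S\cdot2^{w^{O(1)}}$. Every latency, setup, and inverse tolerance is at most $2^{w^{O(1)}}$. These exponents do not depend on $c_3$. So for large $c_3$ the hypothesis of Lemma 5 holds with $K=VS$.

The stage 3, position, and linking sweeps have $a,\eta=O(f)$, and hence price $O(f^3)$.

The insertion, walk, and spreading sweeps have total price $w^{O(1)}$ per round, with an exponent independent of $c_1$. An announce or claim job does $\ell/k$ lookups and otherwise has size $w^{O(1)}$ and depth $O(\log w)$. Its latency is $O(\ell/k+f)=O(J/w^3+f)$, and $\eta=40w^2$. So for large $c_1$, building the graphs and jumping have total price $O(J)$. For large $c_2$, merging has price $O(JJ')$.

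By the limits on the numbers of such rounds, the prices sum to $O(Rf^3)=O(f^4L)=O(\lambda/f)$ in every execution.

At level $j$, a linking round creates weight at most $2B^{j+1}\cdot S/B^{j+3}=2S/B^2$. A jumping round creates weight at most $TB^{j+J}\le SB^J/2^h=S/B^6$. These bounds include late jobs. Sum over the $L$ levels and $R$ rounds. ∎

## 7 The Total Work Bound

If $p$ is below the constant assumed in Section 2, we treat all elements as high nodes and use only Section 4.3.

**Theorem 1.** *The algorithm is linearizable and bounded wait-free. It uses $n^{O(1)}$ words, and each operation takes $n^{O(1)}$ steps.*

*Proof.* Every update is atomic, and every attachment and merge is justified, whether or not sweeps fail. A promotion changes neither a set nor its representative.

At an attachment or a link of high nodes, linearize a unite that justifies it. At a merge, linearize the unites of a spanning tree. Each of these unites has its arguments in different sets just before, so it has neither returned nor been linearized earlier. Linearize every other unite when it returns, at which time its arguments are in the same set. A find returns the element of a node that was its root at some instant during the find, and is linearized then.

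The loops in jobs and sweeps have polynomial bounds. Every attempt other than the last of a unite sees a new batch, so Lemma 10 bounds the attempts of each unite. Retries among high nodes are bounded by the number of links.

A unite makes attempts only if it is unsettled at some time while active. At most $p$ such unites become settled when a root acquires a parent. So the total number of attempts, and with it the memory allocated, is polynomial in $n$. ∎

**Theorem 2.** *There is an absolute constant $\varepsilon>0$ such that, in the model of Section 2, for all $2\le p\le n\le m$ and every scheduler, the expected total work is*

$$O\left(m\left(\alpha\left(n,\frac{m}{np}\right)+(\log p)^{1-\varepsilon}\right)\right).$$

*Proof.* For bounded $p$ this is Lemma 9, so assume $p$ is large. All expectations below are finite by Theorem 1.

We first bound the weight. Level 0 has weight at most $n/V^2$ by Lemma 6. A merge that creates a node of level $j+1$ uses up at least $2B$ nodes of level $j$, so all merges create weight at most $\Psi/2$. By Lemma 17,

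$$\Psi\le n/V^2+\Psi/2+\frac1{VB}\sum K.$$

With the first inequality of Lemma 11, this gives

$$\mathbb E\Psi=O\left(\frac n{V^2}+\frac{\mathbb EA}{VB}\right),\qquad\mathbb E\sum K=O(n+\mathbb EA). \tag{6}$$

Next consider the set $U$ of one batch. Partition the nodes stored in the served array at the end of stage 2 according to their trees, with one common class for all trees with high roots. When a middle root acquires a parent, at most two classes combine. If this happens $\rho\le\Phi$ times, then $U$ is one of $p^{O(\rho+1)}$ sets, fixed before stage 3.

Barring a mishap, at most $x+\delta S$ of the cells sampled in stage 3 lie in $U$. The array has $VF^4S$ cells. Lemmas 1 and 16 and inequality (2) give, conditioned on the end of stage 2,

$$\mathbb E|U|=O\left(VF^4\left(\frac S{F^5}+F\,\mathbb E(\Phi+1+S\chi)\right)\right)=O\left(\frac KF+VF^5\,\mathbb E(\Phi+1)+\frac{\mathbb Eq}{F^2}\right).$$

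Over all batches, $\sum(\Phi+1)\le2\Psi$ and $\sum q\le2A$. Substituting this and (6) in the second inequality of Lemma 11 yields

$$\mathbb EA\le O(m)+O\left(\frac{\lambda^2}F+\frac{F^5}B\right)\mathbb EA.$$

The coefficient on the right tends to zero. Hence $\mathbb EA=O(m)$, and by (6) both $\mathbb E\Psi$ and $\mathbb E\sum K$ are $O(m)$.

It remains to add up the work. Low nodes cost $O(r\log^*p)=O(\lambda/f)$ per operation. Tests, climbs, and step 1 of attempts cost $O(Lf+I)=O(\lambda/f)$ per operation or attempt, since the setups of checks are counted with the batches. By Lemma 17 and the bounds on stages 1 and 2, the batches cost

$$O(\lambda/f)\cdot\mathbb E\left(\sum K+A\right)=O(m\lambda/f).$$

Finally, there are at most $\Psi/B^L\le\Psi/p^2$ high nodes. By Lemma 9 they cost $O(m\,\alpha(n,m/(np)))$ in expectation. Since $f\ge\lambda^\varepsilon$, the theorem follows. ∎

**Corollary 1.** *Conjecture 1 of [JT21] is false in the model of Section 2.*

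*Proof.* For $m=n=p$ the conjectured complexity is $\Theta(p\log p)$, and Theorem 2 gives $O(p(\log p)^{1-\varepsilon})$. ∎

## 8 Remarks and Open Problems

Theorem 2 is consistent with the lower bounds of [JT21]. Individual operations can still be slow, and our algorithm is not symmetric. It uses identifiers and, more importantly, processes with the same operation make different private choices. Running them in lock step does not make them duplicate one another's work.

For $m=n=p$, the amortized complexity now lies between the $\Omega(\log\log p)$ bound of [JTB19] and $O((\log p)^{1-\varepsilon})$. We have not tried to optimize $\varepsilon$. The main remaining question is whether the answer is a power of $\log p$ or a power of $\log\log p$.

We use randomized CAS only to draw shared random numbers. We have not proved the bound for ordinary CAS against a scheduler that sees every pending value, since such a scheduler can bias these numbers. It is also open whether sublogarithmic overhead can be combined with linear space and $O(\log n)$ steps per operation.

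Jobs, sweeps, and the arrays of Section 5 make little use of the set union problem. They may help with other objects for which most pending operations can be completed much faster than all of them.

## References

- [ABGG12] D. Alistarh, M. A. Bender, S. Gilbert, R. Guerraoui. How to allocate tasks asynchronously. FOCS 2012.
- [ABKU99] Y. Azar, A. Broder, A. Karlin, E. Upfal. Balanced allocations. *SIAM J. Comput.* 29, 1999.
- [ADT95] Y. Afek, D. Dauber, D. Touitou. Wait-free made fast. STOC 1995.
- [AFK19] D. Alistarh, A. Fedorov, N. Koval. In search of the fastest concurrent union-find algorithm. OPODIS 2019.
- [ASSWZ18] A. Andoni, Z. Song, C. Stein, Z. Wang, P. Zhong. Parallel graph connectivity in log diameter rounds. FOCS 2018.
- [ASW19] S. Assadi, X. Sun, O. Weinstein. Massively parallel algorithms for finding well-connected components in sparse graphs. PODC 2019.
- [AW91] R. J. Anderson, H. Woll. Wait-free parallel algorithms for the union-find problem. STOC 1991.
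- [Blu86] N. Blum. On the single-operation worst-case time complexity of the disjoint set union problem. *SIAM J. Comput.* 15, 1986.
- [Bro97] A. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.
- [CV86] R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Inform. and Control* 70, 1986.
- [FHNA23] A. Fedorov, D. Hashemi, G. Nadiradze, D. Alistarh. Provably-efficient and internally-deterministic parallel union-find. SPAA 2023.
- [FLS24] A. Farhadi, S. C. Liu, E. Shi. Connected components in linear work and near-optimal time. SPAA 2024.
- [FR24] P. Fatourou, E. Ruppert. Lock-free augmented trees. DISC 2024.
- [HLMS03] M. Herlihy, V. Luchangco, M. Moir, W. Scherer. Software transactional memory for dynamic-sized data structures. PODC 2003.
- [HLW06] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.
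- [JT16] S. Jayanti, R. E. Tarjan. A randomized concurrent algorithm for disjoint set union. PODC 2016.
- [JT21] S. Jayanti, R. E. Tarjan. Concurrent disjoint set union. *Distributed Computing* 34, 2021. Numbering follows arXiv:2003.01203.
- [JTB19] S. Jayanti, R. E. Tarjan, E. Boix-Adserà. Randomized concurrent set union and generalized wake-up. PODC 2019.
- [KV83] V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11, 1983.
- [LTZ20] S. C. Liu, R. E. Tarjan, P. Zhong. Connected components on a PRAM in log diameter time. SPAA 2020.
- [Tar75] R. E. Tarjan. Efficiency of a good but not linear set union algorithm. *J. ACM* 22, 1975.
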